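# Metainduction over Arbitrary Sets of Prediction Methods: A Completeness Theorem

Claude

*Autonomous unpublished manuscript*

Metainduction is optimal for every finite pool of prediction methods, whereas for some infinite pools no strategy is. This article locates the boundary. (i) If predictions take finitely many values and nothing is assumed about the relation between the methods' inputs and the events, then metainduction is optimal whenever any strategy is. This happens exactly when Arnold's counterexample cannot be replayed forever at a positive rate. (ii) Under background assumptions, a minimax theorem determines the least attainable long-run regret. (iii) For computable pools, hyperarithmetical powers suffice, and no fixed hyperarithmetical oracle does. (iv) For pools closed under updating, a single rule of object induction does as well as any strategy.

**1. Introduction.** Hume's argument leaves no room for a noncircular proof that induction succeeds. Reichenbach (1949) therefore settled for a conditional: if any method of prediction succeeds, induction does. The metainductive account of Schurz (2008) turns a version of this conditional into a theorem. The metainductivist watches a pool of competing methods and predicts an average of their forecasts, giving more weight to those with better track records. If the pool is finite, she is *access optimal*: in every possible world her success rate eventually comes arbitrarily close to that of the currently best method, or exceeds it.

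Arnold (2010) showed that this fails for infinite pools. In his example the methods that have been right so far divide into two camps in every round, and a demon awards the victory to the camp that the metainductivist trusts less. Some method always has a perfect record, while her success rate stays at or below one half. Sterkenburg (2019) added that no fixed finite pool is adequate, because new methods keep being invented.

Schurz (2021) replied with several positive results. Metainduction remains optimal for a finite pool that grows subexponentially.¹ It also remains optimal for an infinite pool if the number $m(n)$ of *predictive equivalence classes*, the classes of methods that have predicted alike up to time $n$, grows sublinearly. Since Arnold's pool has $m(n)=n+1$, Schurz presents the latter condition as both sufficient and necessary.

The number of classes does not settle the matter, however. Take the methods in the style of Goodman (1946) that predict 'green' up to some round and 'blue' afterward. They too form $n+1$ classes. Yet optimality is easy to attain for them, because one knows beforehand which camp will go on dividing.

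So two questions remain. Which pools admit an optimal strategy? And is metainduction optimal for all of them? The justification of induction turns on the second question. A pool that defeats every strategy is no argument against any particular one, but a pool that defeated metainduction and spared a rival would be.

Learning theory has answered neighboring questions. Littlestone (1988), Cesa-Bianchi and Lugosi (1999), Ben-David, Pál, and Shalev-Shwartz (2009), and Rakhlin, Sridharan, and Tewari (2015) characterize guarantees that take effect by a deadline common to all worlds. Access optimality sets no such deadline. Bousquet et al. (2021) and Lu (2026) drop the deadline, but they assume data consistent with the pool and ask for finitely many errors. Hanneke and Wang (2024) characterize the input processes on which a class of time-independent classifiers can be learned. For logarithmic loss, Ryabko (2011) uses Hausdorff dimension to characterize when the limit inferior of each single method's loss rate can be matched. To my knowledge, no characterization of access optimality for arbitrary history-dependent pools has been given.

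Section 2 introduces the framework. Section 3 proves the completeness theorem, which answers both questions. Section 4 allows for background knowledge and establishes a minimax theorem for the long run, which also answers a question of Ryabko (2017). Section 5 determines the cognitive powers that optimality requires. Section 6 shows that for a large family of pools ordinary induction over events is enough.

> 1. The growth condition has to be read as $\ln m(n)/n\to0$. The printed condition $m(n)/e^n\to0$ would admit $m(n)=2^n$.

**2. Prediction Games with Arbitrary Pools.** Round $n$ of a prediction game has three steps:

1. A *cue* $x_n$ from a nonempty set $X$ is presented. It comprises whatever new input the methods receive, such as measurements, other players' opinions, or a clairvoyant's visions.
2. Every player predicts a number in $[0,1]$.
3. The *event* $e_n$ is revealed. It lies in a finite set $\mathrm{Val}\subseteq[0,1]$ with $q\ge2$ elements.

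A *world* is an infinite sequence $(x_1,e_1,x_2,e_2,\ldots)$, and a *history* is a finite sequence of completed rounds. A *method* or *strategy* is a function that maps a history and a current cue to a prediction. A *pool* $\mathcal P$ is a nonempty set of methods, of any cardinality. A strategy may be tailored to the pool. Since it sees the cues, it then has access to the predictions of all members.

The function $\mathrm{loss}(p,e)\in[0,1]$ is continuous and convex in $p$, and it vanishes exactly if $p=e$. The *natural* loss is $|p-e|$. A prediction scores $1-\mathrm{loss}(p,e)$. Following Schurz, we write $\mathrm{Suc}_n(P)$ for the total score of $P$ in the first $n$ rounds and $\mathrm{suc}_n(P)=\mathrm{Suc}_n(P)/n$ for its success rate. The supremum of the success rates in the pool is $\mathrm{maxsuc}_n$. The *regret* of a strategy $M$ is $\mathrm{reg}_n(M)=\mathrm{maxsuc}_n-\mathrm{suc}_n(M)$.

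> **Definition 1.** $M$ is *access optimal* for $\mathcal P$ if $\limsup_{n\to\infty}\mathrm{reg}_n(M)\le0$ in every world.

Our basic tool is attractivity-weighted metainduction with priors, abbreviated as pMI. Let $Q_1,Q_2,\ldots$ be finitely or countably many players with positive priors $\pi_i$ that sum to 1. The *attractivity* of $Q_i$ is $\mathrm{At}_n(Q_i)=\mathrm{Suc}_n(Q_i)-\mathrm{Suc}_n(\mathrm{pMI})$. In round $n+1$, pMI predicts the average of the players' predictions under the weights

$$w_n(Q_i)=\pi_i\cdot\varphi_n(\mathrm{At}_n(Q_i)),\qquad \varphi_n(a)=\sum_{j\ge2}\frac{\exp(a/j-n/j^2)}{j^2(j-1)}.$$

Each $\varphi_n$ is positive and increasing. The following bound is of a known kind (Chernov and Vovk 2010; Koolen and van Erven 2015).

> **Theorem 1** (metainduction with priors). In every world and for every set $G$ of players with total prior $\pi>0$, the prior-weighted mean success rate of $G$ at time $n$ exceeds $\mathrm{suc}_n(\mathrm{pMI})$ by at most
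> $$\delta_n(\pi)=3\sqrt{\frac{\ln(1/\pi)+2\ln(n+1)}{n}}.$$

*Proof.* Put

$$\Phi_n=\sum_i\sum_{j\ge2}\frac{\pi_i}{j(j-1)}\exp\big(\mathrm{At}_n(Q_i)/j-n/j^2\big).$$

Then $\Phi_0=1$. Let $a_i\in[-1,1]$ be the change in $Q_i$'s attractivity in round $n+1$. From $\exp(a_i/j-1/j^2)\le1+a_i/j$ we obtain $\Phi_{n+1}-\Phi_n\le\sum_iw_n(Q_i)a_i$, which is nonpositive by convexity of the loss. So $\Phi_n\le1$.

Let $A$ be the mean attractivity of $G$ and $D=\ln(1/\pi)+2\ln(n+1)$. Jensen's inequality gives $A\le n/j+jD$ for $2\le j\le n+1$. If $D<n$, the choice $j=\lceil\sqrt{n/D}\rceil$ yields $A\le3\sqrt{nD}$. Otherwise the claim is trivial. QED

**3. The Completeness of Metainduction.** In this section the methods in the pool are *cue driven*: their predictions lie in Val and depend on the cues alone.² Every combination of cues and events counts as a world. The agent thus knows how the methods respond to their input but assumes nothing about how this input is related to the events, as befits a response to Hume. Methods that learn from past events are covered by letting each cue report the previous event. Optimality is then also demanded in worlds in which the reports are false.

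The *record* of a method along a finite cue string is the list of its predictions. The equivalence classes are the sets of pool members with the same record. In each round a class divides into at most $q$ nonempty subclasses. Schurz's condition limits the total number of divisions. Ours counts them along each method's own path, and it lets one subclass pass for free.

> **Definition 2.** An *heir rule* designates one of the subclasses of each class in each round as its heir, on the basis of the cues presented so far. A method *secedes* in a round if it does not belong to the heir of its class. The greatest number of secessions of any method in the first $n$ rounds is $\mathrm{sec}_n$.

Every heir rule satisfies $\mathrm{sec}_n\le m(n)-1$. For the Goodman methods we can do much better. If those still predicting 'green' inherit, nobody secedes twice.

We next isolate what is essential to Arnold's example. A *transcript* is a cue string together with the record of some pool member along it.

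> **Definition 3.**
>
> 3.1. An *Arnold tree* of length $n$ is a nonempty finite set of transcripts of length $n$ such that, for each $t$, transcripts that agree in all rounds before $t$ have the same cue in round $t$ and at most two different predictions in it. If they have two, round $t$ is a *fork* on each of them. The *depth* of the tree is the least number of forks on any of its transcripts.
>
> 3.2. For a set $T$ of cue strings, $d_n(T,u)$ is the greatest depth of an Arnold tree of length $n$ whose cue strings all lie in $T$ and extend $u$. It is $-1$ if there is no such tree.
>
> 3.3. An *Arnold trap* is a nonempty set $T$ of cue strings for which there is an $\varepsilon>0$ such that every $u\in T$ satisfies $d_n(T,u)\ge\varepsilon n$ for infinitely many $n$.

In a trap the demon can play Arnold's game in a fixed fraction of the rounds, and wherever the play ends he can start again. The possibility of starting again matters. A pool may have trees of depth $(1-o(1))n$ and still be harmless, because in each world its methods eventually agree.

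Finally, a *class prior* gives the whole pool the value 1 and in each round distributes the value of each class among its subclasses, depending on the cues so far. *Metainduction over equivalence classes* weights each current subclass by its prior times $\varphi_n$ of its attractivity. A *lineage* is a cue-driven method whose record along every cue string is the record of some pool member, possibly a different member for different strings.

> **Theorem 2** (completeness of metainduction). For every cue set and every pool $\mathcal P$ of cue-driven methods, the following are equivalent:
>
> 2.1. Some strategy is access optimal for $\mathcal P$.
>
> 2.2. $\mathcal P$ has no Arnold trap.
>
> 2.3. Under some heir rule, $\mathrm{sec}_n/n\to0$ along every cue sequence.
>
> 2.4. There is a list of lineages such that, along every cue sequence, each record of $\mathcal P$ up to time $n$ is the record of one of the first $\exp(o(n))$ lineages.
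>
> 2.5. With some class prior, metainduction over the equivalence classes of $\mathcal P$ is access optimal.

*Proof.* **From 2.1 to 2.2.** Given a trap $T$, we construct a random world in stages. Begin by presenting some string in $T$, with arbitrary events. At the start of stage $i$ the cues presented so far form a string $u\in T$. Choose an Arnold tree of length $n\ge i(|u|+1)$ and depth at least $\varepsilon n$ whose cue strings lie in $T$ and extend $u$. Pick one of its transcripts, and retain those that agree with it in the first $|u|$ rounds.

In each further round up to $n$, present the cue that the retained transcripts share. Let the event be their common prediction or, at a fork, one of their two predictions chosen by a fair coin. Retain the transcripts that predicted the event. At time $n$ one transcript is left. Its cue string lies in $T$, so the next stage can begin. Its method has been right in every round after $|u|$, so $\mathrm{maxsuc}_n\ge1-1/i$. At least $(\varepsilon-1/i)n$ coins have been tossed.

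Let $\kappa$ be the minimum of $(\mathrm{loss}(p,a)+\mathrm{loss}(p,a'))/2$ over $p\in[0,1]$ and distinct $a,a'\in\mathrm{Val}$. It is positive by our assumptions on the loss. At each coin toss, any strategy $M$ has a conditional expected loss of at least $\kappa$. By the strong law for bounded martingale differences, its total loss is almost surely at least $\kappa$ times the number of tosses, minus $o(n)$. Hence $\limsup\mathrm{reg}_n(M)\ge\varepsilon\kappa$ almost surely.

**From 2.2 to 2.3.** Fix $k\ge1$. Call $u$ *tame* in $T$ if $d_n(T,u)<n/k$ for all sufficiently large $n$. We prune the set of cue strings by transfinite recursion. Let $T_0$ contain all of them. Obtain $T_{\alpha+1}$ from $T_\alpha$ by removing every string that has a prefix, possibly itself, that is tame in $T_\alpha$. At limit ordinals take intersections. The sequence becomes constant, and its final value is empty, since otherwise it would be a trap. So for every string $u$ there is a last ordinal $\alpha(u)$ with $u\in T_{\alpha(u)}$.

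Consider an infinite cue sequence $x$. The first stage at which one of its prefixes is missing is a successor $\alpha+1$. All prefixes of $x$ lie in $T_\alpha$, and one of them, $u$, is tame there. Thus $\alpha=\alpha(u)$, and we have shown:

(*) Every cue sequence $x$ has a prefix $u$ such that $u$ is tame in $T_{\alpha(u)}$ and all prefixes of $x$ lie in $T_{\alpha(u)}$.

For $1\le\ell<n$ we now define a rule $g_{k,\ell,n}$ that guesses a method's next prediction from its record and the cues. Outside the rounds $\ell+1,\ldots,n$ it guesses the least value. For these rounds, let $u$ consist of the first $\ell$ cues, and let $Z$ be the set of transcripts of length $n$ whose cue strings extend $u$ and lie in $T_{\alpha(u)}$. In round $t$ the rule considers the members of $Z$ that agree with the cues up to $t$ and with the method's record before $t$. It groups them by their prediction in round $t$ and guesses the value whose group contains the deepest Arnold tree. Here and below, ties go to the least value.

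Suppose that the method's actual transcript lies in $Z$. Let $D_t\ge0$ be the greatest depth of an Arnold tree among the members of $Z$ that agree with it through round $t$. Clearly $D_t\le D_{t-1}$. If the guess in round $t$ is wrong, then two different groups contain trees of depth at least $D_t$. Their union is an Arnold tree with an additional fork at $t$, so $D_{t-1}\ge D_t+1$. The rule therefore errs at most $\ell+d_n(T_{\alpha(u)},u)$ times up to $n$. Together with (*) this gives:

(**) For every $x$ and $k$ there is an $\ell$ such that, for all large $n$, the rule $g_{k,\ell,n}$ errs at most $\ell+n/k$ times up to $n$ on every method of the pool.

It remains to merge these countably many rules. Give $g_{k,\ell,n}$ the initial weight

$$\pi_{k,\ell,n}=\frac1{k(k+1)\,\ell(\ell+1)\,n(n+1)},$$

and halve it for each wrong guess on the record in question. Let the heir be the subclass predicting the value whose supporters have the greatest total weight. If there is no such subclass, choose any.

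Whenever a method secedes, the rules that guessed its prediction hold at most half of the weight, so at most three quarters of the total weight remain. If the method secedes $s$ times while $g_{k,\ell,n}$ errs $s'$ times, then $(3/4)^s\ge\pi_{k,\ell,n}2^{-s'}$. Hence $s\le3(s'+\log_2(1/\pi_{k,\ell,n}))$. By (**), $\limsup\mathrm{sec}_n/n\le3/k$ along every $x$ and for every $k$.

**From 2.3 to 2.4.** A *plan* consists of a number $N\ge0$, a set of $s\le N$ rounds among the first $N$, and a value for each of these rounds. Its lineage moves from class to heir, except that in a listed round it moves to the subclass with the listed value, if there is one. Give the plan the prior

$$\pi=\left[(N+1)^2(N+2)\binom Ns q^s\right]^{-1}.$$

These priors sum to 1. Every method shares its record up to $n$ with the lineage of the plan that has $N=n$ and lists the method's secessions. For this plan,

$$\ln(1/\pi)\le3\ln(n+2)+\mathrm{sec}_n\cdot\ln(3qn/\mathrm{sec}_n),\tag{1}$$

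where the last term is 0 if $\mathrm{sec}_n=0$. By 2.3 the right side is $o(n)$. If the plans are listed by decreasing prior, a plan with prior $\pi$ occurs among the first $1/\pi$.

**From 2.4 to 2.5.** Give the $i$th lineage the prior $1/(i(i+1))$, and give each class the total prior of the lineages that share its record. This is a class prior. Lineages with the same record have the same attractivity, so metainduction over the classes coincides with pMI over the lineages. By theorem 1 its regret is at most $\delta_n(\exp(-o(n)))$, which tends to zero.

The step from 2.5 to 2.1 is trivial. QED

The finite ingredients of this proof are classical. The guessing rule is that of Littlestone (1988), in the many-valued form of Daniely et al. (2015). The vote is due to Littlestone and Warmuth (1994), and the plans to Ben-David et al. (2009). Metainduction over dividing classes was analyzed by Gofer et al. (2013), and ordinal ranks were applied to mistake trees by Bousquet et al. (2021). What is added here is the pruning by density of forks, which leads from finite horizons to optimality in each single world.

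Theorem 2 shows that Schurz's two growth conditions are, once suitably generalized, one and the same condition and that no further generalization is possible. Statement 2.3 generalizes his sublinear bound on classes, and 2.4 his subexponential bound on growing sets. Since 2.2 does not mention the loss, the verdict is the same for all our loss functions. The proof also yields a short-run bound. If the priors of the plans are used directly, theorem 1 and (1) give, for every heir rule,

$$\mathrm{reg}_n\le3\sqrt{\frac{\mathrm{sec}_n\cdot\ln(3qn/\mathrm{sec}_n)+5\ln(n+2)}{n}}.$$

> 2. Schurz (2021, sec. 5) likewise assumes finitely many possible predictions. Theorem 2 also holds for binary events, natural loss, and methods that choose among $q$ fixed probabilities. Only its first implication needs another argument. Let all events be fair coin tosses, and at a fork retain the higher prediction exactly if the event is 1. The surviving method earns the score of the midpoint of the two predictions plus half their distance. Any sequence of predictions made before the tosses almost surely has limiting success rate $1/2$, so the forks again produce positive regret.

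**4. Background Knowledge and a Minimax Theorem for the Long Run.** We now admit methods that read the past events directly and predict arbitrary numbers in $[0,1]$. We also allow the agent to exclude some worlds. Reweighting the pool is then no longer always the best she can do.

Suppose, for example, that events are binary and the loss is natural. The methods predict all possible sequences in the odd rounds and predict 1 in the even rounds. Once the event 1 has occurred in an even round, they predict 1 forever. Consider the strategy that predicts $1/2$ in odd and 0 in even rounds until this happens, and 1 afterward. It is access optimal, since if the switch never comes its success rate tends to $3/4$ and the pool's to $1/2$. Any weighted average of the pool can be held down to $1/4$.

An exact criterion must therefore balance gains against losses. We state it for a general kind of problem, in which $X$ is countable.

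> **Definition 4.** A *prediction problem* consists of a complete separable metric space $\Theta$ of *scenarios* and, for each $\theta\in\Theta$, a probability distribution $\mu_\theta$ over worlds and target success rates $b_n(\theta)\in[0,1]$. For all $n$ and all histories $h$, $b_n(\theta)$ and $\mu_\theta(h)$ are Borel functions of $\theta$. For a strategy $M$ and a set $S\subseteq\Theta$, put
> $$r_n(\theta,M)=b_n(\theta)-\mathrm E_{\mu_\theta}[\mathrm{suc}_n(M)],\qquad r(\theta,M)=\limsup_n r_n(\theta,M),$$
> $$V_n(S)=\inf_M\sup_{\theta\in S}r_n(\theta,M),\qquad v(S)=\inf_M\sup_{\theta\in S}r(\theta,M).$$

For access optimality the scenarios are the admitted worlds, each $\mu_\theta$ is concentrated on its world, and $b_n=\mathrm{maxsuc}_n$. For the weaker aim of matching each method individually (Sterkenburg 2019), a scenario is a world together with a member of a Borel-parametrized pool.

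> **Theorem 3** (long-run minimax theorem). For every prediction problem:
>
> 3.1. The value $v(\Theta)$ equals the infimum of $\sup_i\limsup_nV_n(S_i)$ over all countable covers $S_1,S_2,\ldots$ of $\Theta$. It is attained by pMI over countably many strategies, each designed for one finite horizon.
>
> 3.2. For every $c<v(\Theta)$ there is a probability distribution $W$ on $\Theta$ such that every strategy $M$ has $r(\theta,M)\ge c$ for $W$-almost all $\theta$. Consequently,
> $$\min_M\sup_\theta r(\theta,M)=\sup_W\inf_M\int r(\theta,M)\,dW(\theta).$$

*Proof.* We use three facts.

(a) Countably many strategies with priors can be combined so that, for every $\theta$ and every group of total prior $\pi$, the combination's $r_n$ exceeds the group's mean $r_n$ by at most $\delta_n(\pi)$. This is theorem 1 in expectation.

(b) If $V_n(S)>c$, then $V_n(F)>c$ for some finite $F\subseteq S$. For the strategies form a compact space under pointwise convergence, and each $r_n(\theta,\cdot)$ is continuous on it. If every finite $F$ had $V_n(F)\le c$, the closed sets $\{M:r_n(\theta,M)\le c\}$ for $\theta\in S$ would have the finite intersection property and hence a common point.

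(c) We may assume that each $r_n(\cdot,M)$ is continuous, uniformly in $M$. For the topology of $\Theta$ can be refined to a completely metrizable separable one with the same Borel sets, in which all $b_n(\theta)$ and $\mu_\theta(h)$ are continuous (Kechris 1995, theorem 13.11). The distribution of the first $n$ rounds is then continuous in total variation, by Scheffé's lemma.

We prove 3.1 for an arbitrary set $S$ in place of $\Theta$. Let $v^*$ be the infimum over covers. For each $k$ choose a cover $(S_{k,i})_i$ that comes within $1/k$ of it. For each $k,i,n$ choose a strategy whose $r_n$ is at most $V_n(S_{k,i})+1/n$ throughout $S_{k,i}$. Combine these strategies with the priors $\pi_{k,i,n}$ of section 3. Since $\delta_n(\pi_{k,i,n})\to0$ for fixed $k$ and $i$, the combination has $r\le v^*$ throughout $S$.

Conversely, if $M$ has $r<c$ throughout $S$, the sets $\{\theta\in S:r_n(\theta,M)\le c\text{ for all }n\ge i\}$ cover $S$ and show that $v^*\le c$. This proves 3.1. It follows that

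$$v(S)\le\limsup_nV_n(S)\qquad\text{and}\qquad v\Big(\bigcup_iS_i\Big)=\sup_iv(S_i).\tag{2}$$

For 3.2, remove from $\Theta$ all open sets $U$ with $v(U)\le c$, and call the remainder $K$. Countably many of these sets have the same union as all of them, so $v(\Theta\setminus K)\le c$ by (2). Hence $K$ is nonempty. If an open set $U$ meets $K$, then $v(U\cap K)>c$, since otherwise (2) would give $v(U)\le c$. Using (2) again, we obtain

$$V_n(U\cap K)>c\quad\text{for infinitely many }n.\tag{3}$$

Next we claim the following. If $F$ is finite, $V_n(F)>c$, and $0<p<1$, then some distribution $w$ on $F$ gives each of the sets

$$G(M)=\{\theta\in F:r_n(\theta,M)\le c-\delta_n(p)\}$$

a probability below $p$. There are only finitely many such sets. If the claim were false, von Neumann's minimax theorem would supply a prior over finitely many strategies under which each $\theta\in F$ belongs to $G(M)$ with probability at least $p$. By (a), their combination would have $r_n\le c$ throughout $F$, a contradiction.

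We now draw a scenario at random. Let $U_0=\Theta$. Given an open set $U_{k-1}$ that meets $K$, use (3) to choose $n_k\ge k$ with $V_{n_k}(U_{k-1}\cap K)>c$ and $\delta_{n_k}(2^{-k})\le1/k$. By (b) and the claim, with $p=2^{-k}$, we obtain a distribution on a finite subset of $U_{k-1}\cap K$. Draw $\theta_k$ from it. By (c), choose an open ball $U_k$ around $\theta_k$ of radius at most $1/k$ whose closure lies in $U_{k-1}$, and so small that on its closure every $r_{n_k}(\cdot,M)$ stays within $1/k$ of its value at $\theta_k$. All these choices are fixed functions of the earlier draws, which have finitely many possible outcomes at each stage.

The closures of the balls shrink to a point $\theta$. Let $W$ be its distribution. For any $M$, the probability that $r_{n_k}(\theta,M)\le c-2/k$ is at most $2^{-k}$. By the Borel–Cantelli lemma, $r(\theta,M)\ge c$ almost surely. This gives '$\le$' in the displayed equation, and '$\ge$' is trivial. QED

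The cover formula and the set $K$ are modeled on the theory of packing dimension (Tricot 1982; Joyce and Preiss 1995). The claim about $w$ adapts the minimax proof of the hard-core lemma (Impagliazzo 1995), and it has a relative for logarithmic loss in Merhav and Feder (1995).

For a distribution $\mu$ over worlds, let the *$\mu$-forecaster* be a strategy that maximizes its conditional expected score under $\mu$ in each round.

> **Corollary 1** (demons and chance). Let $\mathcal P$ be any pool and $B$ a nonempty Borel set of worlds. Some strategy is access optimal in all worlds of $B$ if and only if, for every $\mu$ with $\mu(B)=1$, the $\mu$-forecaster is access optimal in $\mu$-almost all worlds.

*Proof.* By the martingale strong law, the $\mu$-forecaster almost surely does at least as well in the long run as any given strategy. This proves 'only if'. For the converse, take $\Theta=B$, which can be suitably metrized without changing its Borel sets (Kechris 1995, theorem 13.1). If no strategy is access optimal on $B$, then $v(B)>0$ because the value is attained. By 3.2 some $W$ almost surely defeats every strategy, including the $W$-forecaster. QED

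Thus the demon in Arnold's argument is dispensable for every pool. Optimality fails only where there is a chance process in which the methods that look best in hindsight outscore the true chances.

The theorem also applies to the learning of probability distributions. Let $\mathcal C$ be a set of distributions over infinite event sequences, and let $L(\mu,\rho)$ be the limit superior of $\frac1n\mathrm E_\mu\ln[\mu(e_1\ldots e_n)/\rho(e_1\ldots e_n)]$. Ryabko (2017) showed that a minimax predictor $\rho$ exists and left open whether the upper and lower values of this game agree. They do whenever $\mathcal C$ is analytic, that is, a continuous image of a complete separable metric space. This includes all Borel sets.

> **Corollary 2** (logarithmic loss). For every nonempty analytic $\mathcal C$,
> $$\min_\rho\sup_{\mu\in\mathcal C}L(\mu,\rho)=\sup_W\inf_\rho\int L(\mu,\rho)\,dW(\mu),$$
> where $W$ ranges over the probability distributions concentrated on $\mathcal C$.

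*Proof.* Let $\lambda$ be the uniform distribution. Replacing $\rho$ by $(\rho+\lambda)/2$ never increases $L$, so we may confine ourselves to the compact convex set of predictors with $\rho\ge\lambda/2$. Parametrize $\mathcal C$ continuously by $\Theta$, and let $r_n$ be the expression under the limit superior. It is jointly continuous in $\mu$ and $\rho$, which gives (b) and (c). The mixture $\sum_i\pi_i\rho_i$ satisfies (a) with $\ln(1/\pi)/n$ in place of $\delta_n(\pi)$, by concavity of the logarithm. The proof of theorem 3 used nothing else. QED

**5. The Cognitive Cost of Optimality.** For infinite pools, Schurz grants his metainductivist the power to survey all methods at once. The transfinite pruning in theorem 2 asks for a great deal more, and one may suspect that a simpler heir rule would do. It would not.

In this section cues and events are binary, and the loss is natural. A cue-driven pool $\{P_1,P_2,\ldots\}$ is *computable* if $P_i$'s prediction is a computable function of $i$ and the cues. An object is *hyperarithmetical* if it can be computed from the halting problem iterated along some computable ordinal. The set of all truths of first-order arithmetic is an example from low in this hierarchy.

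> **Theorem 4** (cognitive cost).
>
> 4.1. If a computable pool has an access-optimal strategy, it has a hyperarithmetical one.
>
> 4.2. For every hyperarithmetical set $H$ there is a computable pool with $m(n)\le n+1$ that has an access-optimal strategy, but none computable from $H$.

*Proof.* For 4.1, regard the prunings for all $k$ as a single inductive definition of the set of removed pairs $(k,u)$. Add one further element, which enters once the empty string has been removed for every $k$. The defining operator is monotone, and it is arithmetical because Arnold trees are finite objects. Every element generated by such an operator enters at a computable ordinal (Spector 1961). Since there is no trap, the further element does enter. So all prunings end by one computable ordinal, and the sequence of their stages is hyperarithmetical. The heir rule and the resulting strategy are arithmetical relative to this sequence.

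For 4.2, recall that a binary sequence $z$ is a *$\Pi^0_2$ singleton* if it is the unique solution of a $\Pi^0_2$ condition. Equivalently, for some computable set $R$ of strings, $z$ is the only sequence with infinitely many prefixes in $R$. Every hyperarithmetical set is computable from such a singleton (Sacks 1990, sec. II.4).

Let $M^*$ be pMI over all $H$-computable strategies. The double jump $H''$ can list these strategies and thus compute $M^*$ to any precision. Let $A$ be a $\Pi^0_2$ singleton that computes $H''$. We define a cue sequence $z$, to be accompanied by the events $e_t=z_{t+1}$. At the square positions put $z_{k^2}=A_k$. At every other position $t+1$, approximate $M^*$'s prediction in round $t$ to within $1/6$, and choose $z_{t+1}$ so that this prediction scores at most $2/3$.

The sequence $z$ is itself a $\Pi^0_2$ singleton. Its defining condition says that the square positions satisfy the definition of $A$ and that the procedure just described, run with these positions as oracle, halts and reproduces every entry. Let $R$ be a corresponding computable set of strings.

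Along a cue sequence $x$, call round $t$ *active* if, for some $n$ with $n<t\le n^2$, the first $n$ cues form a string in $R$. For each finite binary string $\sigma$, continued by zeros, the pool contains a method $P_\sigma$. It predicts $\sigma_t$ in round $t$ if $t$ is active and $\sigma_s=x_{s+1}$ for all active $s<t$. Otherwise it predicts 0. This pool is computable. Only the class of methods that have not yet mispredicted a cue in an active round can divide, so $m(n)\le n+1$.

When this class divides in round $t$, let the subclass predicting $z_{t+1}$ be the heir. Along $z$ no method secedes more than once. Along any other cue sequence only finitely many rounds are active. By theorem 2 an access-optimal strategy exists.

Now consider the world with cues $z$ and events $e_t=z_{t+1}$. For each of the infinitely many prefixes of $z$ in $R$, of length $n$, some method is right in all rounds from $n+1$ to $n^2$. So $\limsup\mathrm{maxsuc}_n=1$. But $\limsup\mathrm{suc}_n(M^*)\le2/3$, and by theorem 1 the same bound holds for every $H$-computable strategy. QED

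The diagonal step is that of Putnam (1963), and a related phenomenon at the computable level was found by Conidis (2008). In the pools of 4.2 the equivalence classes and their predictions are computable, so simultaneous access to all methods is of no help. The whole difficulty lies in the choice of the prior. The set of methods that humans can write down thus contains pools for which optimality is possible, but not for an agent who merely knows all truths of arithmetic.

**6. Object Induction over Pools Closed under Updating.** The pools of theorem 4 depend on the moment at which the game begins. We now show that without this dependence the difficulty disappears. As in section 4, methods may read past events and predict any number in $[0,1]$. The cue set is finite.

> **Definition 5.** The *update* of a method $P$ by a history $h$ is the method that predicts as $P$ would if $h$ had preceded the game. A pool is *closed under updating* if it contains all updates of its members.

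Examples are families of Bayesian forecasters closed under conditionalization, and families of machines that may be started in any of their internal states. Goodman methods are not banned: the pool of all of them is closed under updating.

We define one rule of object induction, OI, that never consults the pool. Divide time into epochs, the $j$th of length $2^j$. Divide epoch $j$ into blocks of length $L_j=\lceil\sqrt j\rceil$, the last of which may be shorter. Two rounds of an epoch belong to the same *reference class* if their blocks have run the same course so far, including the current cue. OI predicts the average of the numbers $p=0,1/j,\ldots,1$ under the weights $\exp(2^{-j/2}s(p))$. Here $s(p)$ is the score that $p$ would have earned in the earlier rounds of the current reference class.

Within an epoch, OI's prediction depends only on how often each event has occurred in that reference class. It is a smoothed form of induction by enumeration, of the kind used in universal prediction (Feder, Merhav, and Gutman 1992).

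> **Theorem 5** (optimality of object induction). Let $\mathcal P$ be closed under updating.
>
> 5.1. If some strategy achieves $\mathrm{reg}_n<c$ at least once in every world, then $\limsup\mathrm{reg}_n(\mathrm{OI})\le c$, uniformly over all worlds.
>
> 5.2. No strategy has a smaller worst-case long-run regret than OI. In particular, if any strategy is access optimal for $\mathcal P$, then OI is.

*Proof.* We may assume $|c|\le1$. Let $M$ be the strategy in 5.1. The histories in which it has not yet achieved $\mathrm{reg}_n<c$ form a finitely branching tree without an infinite branch. By König's lemma they are all shorter than some $N$.

Let $M'$ follow $M$ and restart it from the empty history each time its regret since the last restart falls below $c$. On each segment between restarts, a member of $\mathcal P$ acts like one of its updates, which is again in $\mathcal P$. So after any number $L$ of rounds, the total score of $M'$ falls short of that of any member by at most $cL+2N$. The term $2N$ accounts for the unfinished segment.

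Let $M''$ restart $M'$ at the beginning of each block. By closure under updating, its shortfall against any member over the first $t$ rounds of epoch $j$ is at most

$$ct+2N(2^j/L_j+1)=ct+o(2^j).$$

Within each reference class $M''$ makes a constant prediction. By uniform continuity of the loss, rounding these predictions to multiples of $1/j$ costs $o(2^j)$ in the epoch.

Exponential weighting of $J$ players with parameter $\eta$ loses at most $\ln J/\eta+\eta t/8$ against the best of them in $t$ rounds (Cesa-Bianchi and Lugosi 2006, theorem 2.2). We apply this to each of the at most $L_j(q|X|)^{L_j}$ reference classes. Over any initial part of the epoch, OI falls short of the rounded $M''$ by at most

$$L_j(q|X|)^{L_j}\,2^{j/2}\ln(j+1)+2^{j/2}/8=o(2^j).$$

Summing over the epochs bounds OI's total shortfall at time $n$ by $cn+o(n)$, independently of the world. This proves 5.1. For 5.2, apply 5.1 to every $c$ above the worst-case long-run regret of a given strategy. QED

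The restarting argument follows Furstenberg's (1967) proof that Hausdorff and box dimension agree for closed shift-invariant sets.

Theorem 5 does not conflict with the familiar fact that every method of object induction is beaten by some rival in some world. It shows what such a rival must be like. If a method keeps outscoring OI by a fixed margin in even one world, then no strategy whatsoever is access optimal for the pool of its updates.

Metainduction retains an advantage in speed. Take a binary sequence of period $N$ whose first $N$ terms are coin tosses, and let the pool consist of its $N$ shifts. A strategy that ignores the pool can do no better than chance for $N$ rounds, while pMI needs only a number of rounds of the order $\ln N$.

**7. Conclusion and Outlook.** Arnold showed that some infinite pools admit no optimal strategy, and Schurz showed that some do. This article has drawn the line between them in four steps:

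1. If nothing is assumed about the relation between cues and events, and predictions take finitely many values, then an endlessly repeatable version of Arnold's example is the only obstacle. In its absence, attractivity-weighted metainduction is optimal (sec. 3). Reichenbach's conditional therefore holds for such pools of any size.
2. With background knowledge or real-valued predictions, the least attainable regret is given by a minimax theorem. It is attained by metainduction over suitably chosen finite-horizon strategies, and demons can enforce no more regret than chance can (sec. 4).
3. Finding the right prior can be arbitrarily hard within the hyperarithmetical hierarchy, even for computable pools (sec. 5). This limits what the first two results offer a finite agent, and it limits every rival of metainduction equally.
4. For pools closed under updating, one rule of object induction attains the best possible worst-case regret without any knowledge of the pool (sec. 6).

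The first two results let the strategy depend on the pool, while the last does not. It remains to be seen how far closure under updating can be weakened before a single effective strategy ceases to suffice.
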